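\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ZZZ}{\mathbf{Z}}
\newcommand{\CCC}{\mathbf{C}}
\DeclareMathOperator{\dom}{dom}

\title{Universal probability-free prediction by sifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of Vovk and Pavlovic's theorem on universal prediction,
  including its strongest form, in which the competing predictors are only required
  to be enumerable and to obey a bound on the number of errors.
  The known proofs of this form track the colours used in all subtrees during an online colouring of a tree.
  We replace that analysis by one observation:
  greedily removing a prefix-free subset from a set of sequences lowers the height of the set.
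\end{abstract}

\section{Introduction}

This paper is about predicting binary labels online, with no statistical assumptions,
in the framework of Vovk and Pavlovic \cite{VP}.
An observation is an element of $\ZZZ:=\mathbf{X}\times\{0,1\}$,
that is, an object from a fixed finite set $\mathbf{X}$ together with its label.
A predictor is represented by the set $S\subseteq\ZZZ^*$ of finite data sequences that it prohibits.
Along an infinite data sequence $\omega\in\ZZZ^\infty$,
it errs at step $l$ if $S$ contains $\omega^l$, the prefix of $\omega$ of length $l$.

Two finite sequences are \emph{comparable} if one is a prefix of the other.
A \emph{chain} is a finite set of pairwise comparable sequences,
and the \emph{height} of $S$ is the supremum of the sizes of the chains in $S$.
Thus $S$ has height at most $N$ exactly when no $\omega$ has more than $N$ prefixes in $S$.
Sets of height at most $1$ are called \emph{prefix-free}.

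We write $\mathbb{N}:=\{1,2,\ldots\}$ and $\mathbb{N}_0:=\mathbb{N}\cup\{0\}$;
$|\sigma|$ is the length of $\sigma$, and logarithms are to base $2$.
``Enumerable'' means recursively enumerable,
and a family of sets $S_i$ is \emph{jointly enumerable} if $\{(\sigma,i)\mid\sigma\in S_i\}$ is enumerable.

\subsection*{The contents of this paper}

The main result of \cite{VP} is that one prediction system is as good as any other,
up to a constant factor in the number of errors allowed.
It comes in three parts (we use the numbering of the extended arXiv version):
\begin{itemize}
\item
  a universal prediction system exists (Theorem~1 of \cite{VP});
\item
  the factor is $O(2^K)$ against a system of prefix complexity $K$ (Theorem~3 of \cite{VP});
\item
  universality extends to all enumerable predictors that obey an error bound,
  and the universal predictor is described by time complexity (Theorems~17 and~18 of \cite{VP}, with Theorem~6).
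\end{itemize}
We prove all three.
The first is a standard interleaving argument, which we keep.
The difficulty is in the third, and that is where the main simplification lies.

Section~\ref{sec:laws} proves the only lemma we need and compares its proof with earlier ones.
Sections~\ref{sec:universal} and~\ref{sec:time} deduce the statements listed above.
Section~\ref{sec:randomness} treats two further results of \cite{VP} whose proofs relied on the same colouring.

\section{Sifting out laws of nature}
\label{sec:laws}

Following \cite{VP}, we call an enumerable prefix-free subset of $\ZZZ^*$ a \emph{law of nature}, or just a \emph{law}.
A union of $N$ laws clearly has height at most $N$.
Here is the converse.

\begin{lemma}\label{lem:sift}
  From a program enumerating an arbitrary set $S\subseteq\ZZZ^*$
  we can effectively obtain a joint enumeration of laws $S[1],S[2],\ldots$
  such that, whenever $S$ has height at most $N\in\mathbb{N}$,
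  \[
    S=S[1]\cup\dots\cup S[N].
  \]
\end{lemma}

\begin{proof}
  \emph{Sift} $S$ as follows.
  Go through its enumeration, skipping repetitions;
  reject an element if it is comparable with one already kept, and keep it otherwise.
  The kept elements form a law $S[1]$.
  The rejected elements form a set $R$, which is also enumerable, since each decision is made on arrival.
  Sift $R$ to obtain $S[2]$, sift what that pass rejects to obtain $S[3]$, and so on,
  running the passes in parallel.

  Take any non-empty chain in $R$.
  Its longest element $\sigma$ was rejected, and so is comparable with some kept element $\tau$.
  Then $\tau$ and all elements of the chain are prefixes of the longer of $\sigma$ and $\tau$,
  so adding $\tau$ gives a larger chain in $S$.
  Hence, if $S$ has height at most $N$, then $R$ has height at most $N-1$,
  and after $N$ passes nothing is left.
\end{proof}

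\begin{remark}
  Two proofs of this fact appear in the literature on time complexity.
  In the proof of \cite[Theorem~18]{VP}, each arriving sequence gets the first colour not used by a comparable one.
  That $N$ colours suffice is derived from five properties of the colouring.
  In particular, the colours of each subtree form an initial segment of those absent from the path to its root,
  the colour sets of siblings are nested,
  and, by induction over the tree, every subtree is coloured optimally.
  Andreev, Posobin, and Shen \cite[Lemma~5.1]{APS} present this proof and add a second one.
  They attach a rank to every vertex, follow each change of rank towards the root,
  and borrow a colour from a sibling subtree at the place where the change stops.

  Our sets $S[n]$ are the colour classes of the first of these algorithms,
  so what changes is the analysis.
  When the classes are taken one at a time,
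  there is no need for subtrees, colour sets, ranks, or induction over the tree.
\end{remark}

\begin{remark}
  The argument has close relatives in combinatorics.
  Lowering the height by removing an antichain is Mirsky's method \cite{Mirsky}.
  He removes the maximal elements, but these cannot be recognized in the course of an enumeration.
  In a tree, any maximal antichain will do instead;
  for finite sets this is a special case of Grillet's theorem on maximal chains and antichains \cite{Grillet}.
  Likewise, first-fit colouring is known to be optimal for graphs with no induced four-vertex path \cite{CS,GL},
  which include the comparability graphs of rooted trees,
  and Chv\'atal \cite{Chvatal} analyses greedy colourings by enlarging a clique one colour at a time.
  We do not use these results:
  for sequences, the choice of the longest element of the chain takes their place.
\end{remark}

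\section{Universal prediction}
\label{sec:universal}

We recall the definitions of \cite{VP}.
A \emph{prediction system} is a jointly enumerable sequence $\mathcal{L}=(L_1,L_2,\ldots)$ of laws.
A user who tolerates $N$ errors predicts with $\mathcal{L}_{\le N}:=\bigcup_{n\le N}L_n$.
A prediction system $\mathcal{U}$ is \emph{universal} if each prediction system $\mathcal{L}$
admits a constant $c>0$ with $\mathcal{L}_{\le N}\subseteq\mathcal{U}_{\le cN}$ for all $N\in\mathbb{N}$.

A \emph{complexity-type prediction system} retains only the error bound.
It is a jointly enumerable family of sets $\Lambda_m\subseteq\ZZZ^*$, $m\in\mathbb{N}_0$, not necessarily nested, with
\begin{equation}\label{eq:bound}
  \bigl|\{l\in\mathbb{N}\mid\omega^l\in\Lambda_m\}\bigr|\le 2^m
  \qquad\text{for all $m$ and all $\omega\in\ZZZ^\infty$.}
\end{equation}
The empty prefix is not counted in \eqref{eq:bound}, so the height of $\Lambda_m$ is at most $2^m+1\le2^{m+1}$.
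Lemma~\ref{lem:sift} therefore gives
\begin{equation}\label{eq:split}
  \Lambda_m=\Lambda_m[1]\cup\dots\cup\Lambda_m[2^{m+1}],
\end{equation}
where the laws $\Lambda_m[n]$ are jointly enumerable in $m$ and $n$.

Finally, a \emph{prefix-free description language} $F$ assigns to each $d\in\{0,1\}^*$
a prediction system $F(d)=(F_1(d),F_2(d),\ldots)$,
in such a way that the laws $F_n(d)$ are jointly enumerable
and the set $\dom(F):=\{d\mid\exists n:F_n(d)\ne\emptyset\}$ is prefix-free.
The \emph{prefix complexity} $K(\mathcal{L})$ is $\min\{|d|\mid F(d)=\mathcal{L}\}$ for a fixed optimal $F$.
The proof below works for every $F$, optimal or not.

\begin{theorem}\label{thm:universal}
  A universal prediction system exists.
  Every universal prediction system $\mathcal{U}$ has the following properties.
  \begin{itemize}
  \item[(a)]
    For each complexity-type prediction system $\Lambda$ there is $c>0$
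    such that $\Lambda_m\subseteq\mathcal{U}_{\le c2^m}$ for all $m\in\mathbb{N}_0$.
  \item[(b)]
    There is $c>0$ such that $\mathcal{L}_{\le N}\subseteq\mathcal{U}_{\le c2^{K(\mathcal{L})}N}$
    for all prediction systems $\mathcal{L}$ and all $N\in\mathbb{N}$.
  \end{itemize}
\end{theorem}

\begin{proof}
  Let $W^k_n$ be the set of $\sigma\in\ZZZ^*$ for which the $k$th program eventually prints the pair $(\sigma,n)$, and put
  \[
    U_{2^k(2n-1)}:=W^k_n[1],
    \qquad k\in\mathbb{N}_0,\ n\in\mathbb{N}.
  \]
  This defines a prediction system $(U_1,U_2,\ldots)$.
  If the $k$th program enumerates a prediction system $\mathcal{L}$,
  then $W^k_n[1]=L_n$ for all $n$, so $c:=2^{k+1}$ witnesses universality.

  For (a), list the laws in \eqref{eq:split} for $m=0$, then for $m=1$, and so on.
  The list is a prediction system whose first $2^{m+2}$ laws cover $\Lambda_m$.
  Apply the universality of $\mathcal{U}$ to it.

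  For (b), let $\Lambda_m$ be the union of all $F_n(d)$ with $n\le2^{m-|d|}$.
  By Kraft's inequality $\sum_{d\in\dom(F)}2^{-|d|}\le1$, at most $2^m$ of these laws are non-empty.
  So $\Lambda$ is a complexity-type prediction system, and (a) applies to it.
  If $\mathcal{L}=F(d)$ and $m:=|d|+\lceil\log N\rceil$, we get
  \[
    \mathcal{L}_{\le N}\subseteq\Lambda_m\subseteq\mathcal{U}_{\le c2^m}\subseteq\mathcal{U}_{\le 2c2^{|d|}N},
  \]
  with $c$ independent of $d$ and $N$.
\end{proof}

Part (a) says that nothing is lost by insisting that predictions come from laws of nature.

\begin{remark}
  The first paragraph of the proof is the interleaving of \cite{VP} with different indices.
  It uses a single pass of sifting, which is the usual way of trimming an enumerable set to a prefix-free one
  (see, e.g., the proof of \cite[Theorem~3]{APS}).
  Some such step is implicit in \cite{VP}, where an enumeration of all prediction systems is taken as given.
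  Thus the strong form (a) comes from repeating an operation that is already used to prove existence.
\end{remark}

\section{Time complexity}
\label{sec:time}

A \emph{description language for laws} is a jointly enumerable family of laws $G(d)$, $d\in\{0,1\}^*$.
It is \emph{optimal} if, for any other such language $G'$, there is $c$
such that every law $G'(d')$ equals some $G(d)$ with $|d|\le|d'|+c$.
An example is $G(1^k0d):=W^k_n[1]$, where $n$ has binary expansion $1d$, with $G(1^k):=\emptyset$.
Fix any optimal $G$.
The \emph{plain time complexity} of $\sigma\in\ZZZ^*$ is
\[
  \CCC(\sigma):=\min\{|d|\mid\sigma\in G(d)\}.
\]

A complexity-type prediction system $\mathcal{V}$ is \emph{universal}
if each complexity-type prediction system $\Lambda$ admits $c\in\mathbb{N}$
with $\Lambda_m\subseteq\mathcal{V}_{m+c}$ for all $m\in\mathbb{N}_0$.
The next theorem contains Theorems~17 and~18 of \cite{VP}.

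\begin{theorem}\label{thm:time}
  The sets $\{\sigma\mid\CCC(\sigma)<m\}$ form a universal complexity-type prediction system.
  For every universal complexity-type prediction system $\mathcal{V}$ there is $c>0$ such that, for all $m\in\mathbb{N}_0$,
  \begin{equation}\label{eq:sandwich}
    \{\sigma\mid\CCC(\sigma)\le m-c\}
    \subseteq\mathcal{V}_m\subseteq
    \{\sigma\mid\CCC(\sigma)\le m+c\}.
  \end{equation}
\end{theorem}

\begin{proof}
  The set $\{\sigma\mid\CCC(\sigma)<m\}$ is the union of the $2^m-1$ laws $G(d)$ with $|d|<m$,
  so these sets form a complexity-type prediction system.
  The universality of $\mathcal{V}$, applied to this system, gives the left-hand inclusion in \eqref{eq:sandwich}.

  Given any complexity-type prediction system $\Lambda$,
  let the $n$th binary string of length $m+1$ describe the law $\Lambda_m[n]$,
  and let the empty string describe $\emptyset$.
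  This is a description language for laws.
  By \eqref{eq:split} and the optimality of $G$,
  we have $\CCC(\sigma)\le m+O(1)$ for all $m$ and all $\sigma\in\Lambda_m$.
  This proves the first claim and, for $\Lambda:=\mathcal{V}$, the right-hand inclusion.
\end{proof}

From now on, fix a universal prediction system $\mathcal{U}$.
By Theorem~\ref{thm:universal}(a), we may take $\mathcal{V}_m:=\mathcal{U}_{\le2^m}$ in \eqref{eq:sandwich}.
Rounding $N$ down and up to powers of $2$ then gives Theorem~6 of \cite{VP}:
for some $c>0$ and all $N\in\mathbb{N}$,
\[
  \{\sigma\mid\CCC(\sigma)\le\log N-c\}
  \subseteq\mathcal{U}_{\le N}\subseteq
  \{\sigma\mid\CCC(\sigma)\le\log N+c\}.
\]

\section{Time semimeasures and time randomness}
\label{sec:randomness}

The colouring is carried out twice more in \cite{VP},
for the first inequality of Theorem~10 and for Theorem~14.
In both cases it is enough to check \eqref{eq:bound}.

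A \emph{time semimeasure} is a function $P:\ZZZ^*\to[0,1]$ whose sum over the prefixes of any $\omega$ is at most $1$.

\begin{corollary}
  If $P$ is a lower semicomputable time semimeasure, then $\CCC\le-\log P+O(1)$.
\end{corollary}

\begin{proof}
  The sets $\Lambda_m:=\{\sigma\mid P(\sigma)>2^{-m}\}$ are jointly enumerable and satisfy \eqref{eq:bound}.
  If $P(\sigma)>0$, then $\sigma\in\Lambda_m$ for $m:=\lfloor-\log P(\sigma)\rfloor+1$.
  Apply Theorem~\ref{thm:time}.
\end{proof}

The second corollary concerns predictors with a bounded rate of errors.
It applies, in particular, to the universal randomness-type prediction system of \cite{VP}.

\begin{corollary}
  Let $\mathcal{D}_m\subseteq\ZZZ^*$, $m\in\mathbb{N}$, be jointly enumerable.
  Suppose that, for all $m$, $l$, and $\omega$,
  at most $2^{-m}l$ of the prefixes $\omega^1,\ldots,\omega^l$ lie in $\mathcal{D}_m$.
  Then there is $c>0$ such that, for all $m\in\mathbb{N}$ and all non-empty $\sigma\in\mathcal{D}_m$,
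  \[
    \sigma\in\mathcal{U}_{\le c|\sigma|2^{-m}m^2}.
  \]
\end{corollary}

\begin{proof}
  For $j\in\mathbb{N}_0$ put
  \[
    \Lambda_j:=\bigcup_{m\ge1}\bigl\{\sigma\in\mathcal{D}_m\bigm|1\le|\sigma|\le2^{j+m}/(2m^2)\bigr\}.
  \]
  These sets are jointly enumerable,
  and any $\omega$ has at most $\sum_m2^j/(2m^2)\le2^j$ prefixes in $\Lambda_j$.
  For a non-empty $\sigma\in\mathcal{D}_m$, the hypothesis forces $2^{-m}|\sigma|\ge1$.
  Hence $j:=\lceil\log(2m^22^{-m}|\sigma|)\rceil$ is positive,
  $\sigma\in\Lambda_j$, and $2^j\le4m^22^{-m}|\sigma|$.
  Apply Theorem~\ref{thm:universal}(a).
\end{proof}

\section{Conclusion}

The theorems in this paper are due to Vovk and Pavlovic.
Our contribution is the shorter route to them,
in which the standard trimming procedure is applied again to whatever it rejects.
The proof of Lemma~\ref{lem:sift} uses only two features of the prefix order:
it is decidable, and the prefixes of any one sequence are pairwise comparable.
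The proofs therefore remain valid for effectively given countable spaces of objects and labels.

\end{document}
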